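# Likelihood Ascent of Mean STDP Updates Under Posterior Sampling: A Proof Through One Inequality

Claude

*Autonomous unpublished manuscript*

A circuit that learns to decode a population code without a teacher must find its weights from the input alone. Habenschuss, Puhr, and Maass (2013) studied winner-take-all circuits whose spikes are samples from the posterior of a Poisson mixture. They showed that, at small learning rates, the mean update of a family of STDP rules improves the fit of this mixture. We prove this without differentiating the likelihood or taking a limit, for every rule in the family and every input distribution with finite means. The proof shows how small the learning rate has to be: it suffices that mean potentiation and mean depression are each at most 1 at every synapse. The same inequality identifies the equilibria as the stationary points of the likelihood. For continuous rules and small learning rates, the attractors of the mean dynamics are exactly the isolated equilibria that are local maxima. For the basic rule and inputs of constant total activity, these descriptions of equilibria and attractors also hold for the circuit without bias terms, which need not sample from the posterior.

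## 1 Introduction

A single sensory neuron says little about the stimulus that drove it, so reliable decisions require pooling the spikes of many. For independent Poisson neurons, a linear readout can do this optimally if its weights are the logarithms of the tuning functions (Jazayeri & Movshon, 2006). A synapse, however, has no direct access to a tuning function.

Habenschuss et al. (2013) proposed that such weights are learned through spike-timing-dependent plasticity (STDP) in a winner-take-all (WTA) circuit. They read the weights as the parameters of a mixture model $p(\mathbf x|\mathbf W)$ for the input distribution $p^*(\mathbf x)$. Their main result states that if the circuit samples from the posterior of this model and the learning rate is small enough, the mean update $\overline{\Delta\mathbf W}$ satisfies

$$
\mathrm{KL}\big(p^*(\mathbf x)\,\|\,p(\mathbf x|\mathbf W+\overline{\Delta\mathbf W})\big)\le \mathrm{KL}\big(p^*(\mathbf x)\,\|\,p(\mathbf x|\mathbf W)\big). \tag{1.1}
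$$

They also relate the equilibria and attractors of learning to the optima of the model. Their argument is infinitesimal. It computes the gradient of the log likelihood, takes its inner product with the update, and leaves the passage to a finite step implicit.

Here we compare the likelihoods before and after the update directly. The classical lower bound behind expectation-maximization (EM; Dempster, Laird, & Rubin, 1977) has one term per synapse. For STDP, each term is nonnegative because $te^{-t}$ increases on $[0,1]$.

Section 2 introduces the model and states the results. Section 3 compares the proof with earlier ones. The appendix contains all proofs, and section A.1 alone proves equation 1.1.

## 2 Results

**2.1 Generative Model and Plasticity Rules.** There are $M$ input neurons and $N$ readout neurons. The input $\mathbf x\in[0,\infty)^M$ has an arbitrary distribution $p^*$ with finite means, without which the mean update would not exist. For a fixed $\alpha>0$, the weight $w_{kj}$ encodes the rate $\lambda_{kj}=e^{w_{kj}}/\alpha$ in the model

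$$
p(\mathbf x|\mathbf W)=\frac1N\sum_{k=1}^N\prod_{j=1}^M\mathrm{Poisson}(x_j;\lambda_{kj}).
$$

Writing $\langle\cdot\rangle$ for expectation, we set

$$
\ell_k=\sum_j(w_{kj}x_j-\lambda_{kj}),\qquad
p(k|\mathbf x,\mathbf W)=\frac{e^{\ell_k}}{\sum_l e^{\ell_l}},\qquad
L(\mathbf W)=\Big\langle\log\sum_k e^{\ell_k}\Big\rangle. \tag{2.1}
$$

The function $L$ is finite and continuous. It is the mean log likelihood with the weight-independent terms removed, so for spike counts the divergence in equation 1.1 is a constant minus $L$. Equation 2.1 also makes sense for noninteger inputs, such as filtered spike trains.

In one learning step, an input is drawn from $p^*$ and one readout neuron fires. We put $z_k=1$ if it is neuron $k$, and $z_k=0$ otherwise. *Posterior sampling* means that neuron $k$ fires with probability $p(k|\mathbf x,\mathbf W)$. The weights then change by

$$
\Delta w_{kj}=\eta\,f(w_{kj})\,z_k\left(\frac{x_j}{\lambda_{kj}}-1\right), \tag{2.2}
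$$

where $\eta>0$ and $f$ is any strictly positive function. This is the full family of Habenschuss et al. (2013, equation 2.9). Their basic rule is $f\equiv1$.

The mean update is a mean potentiation minus a mean depression:

$$
\overline{\Delta w_{kj}}=P_{kj}-D_{kj},\qquad
P_{kj}=\eta f(w_{kj})\frac{\langle z_kx_j\rangle}{\lambda_{kj}},\qquad
D_{kj}=\eta f(w_{kj})\langle z_k\rangle. \tag{2.3}
$$

We call $\eta$ *admissible* at $\mathbf W$ if all $P_{kj}$ and $D_{kj}$ are at most 1. Both are proportional to $\eta$, so every sufficiently small learning rate is admissible at a given $\mathbf W$.

**2.2 Learning Theory for the Mean Update.** Let $T(\mathbf W)=\mathbf W+\overline{\Delta\mathbf W}$. A *trajectory* is a sequence of iterates of $T$. An *equilibrium* is a fixed point of $T$, and an *attractor* is an asymptotically stable equilibrium.

**Theorem 1.** *Assume finite input means, posterior sampling, and any rule of the form 2.2.*

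*(a) If $\eta$ is admissible at $\mathbf W$, then $L(T(\mathbf W))\ge L(\mathbf W)$, with equality only if $\mathbf W$ is an equilibrium. In particular, equation 1.1 holds for spike counts.*

*(b) The equilibria are exactly the stationary points of $L$. They are characterized by*

$$
w_{kj}=\log\alpha+\log\langle x_j\,|\,k\text{ fires}\rangle\qquad\text{for all }k,j. \tag{2.4}
$$

*(c) Let $f$ be continuous. If $\eta$ is admissible along a trajectory, then every accumulation point of the trajectory is an equilibrium. An equilibrium $\mathbf V$ with $\eta f(v_{kj})<1$ for all $k,j$ is an attractor if and only if it is a local maximum of $L$ and is isolated among the equilibria.*

The idea behind part a is visible at a single synapse. An exact M-step would move the weight to the right side of equation 2.4, which is a change of $\log P-\log D$. STDP changes it by $P-D$. On $(0,1]$ the logarithm has slope at least 1, so STDP moves in the direction of the M-step and does not overshoot it.

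Habenschuss et al. call all equilibria local optima. Their calculation establishes stationarity, as in part b. Read literally, the stronger wording is false (see section A.6), and part c gives the correct relation between stability and optimality.

The link to decoding is as follows. Suppose that the stimulus takes $N$ equally likely values $\theta_k$ and that, given $\theta_k$, the inputs are independent Poisson counts with means $r_j(\theta_k)>0$. Then the optimal readout weights $w_{kj}=\log\alpha+\log r_j(\theta_k)$ make the divergence zero. They therefore maximize $L$, and by part b they form an equilibrium.

**2.3 Other Firing Statistics.** The argument extends to one-parameter exponential families. Let $\ell_k=\sum_j\big(w_{kj}x_j-b_j(w_{kj})\big)$, where $x_j$ is an integrable sufficient statistic. The log partition function $b_j$ is convex and continuously differentiable on an open interval that contains the weights. Let $\lambda_{kj}$ be its derivative at $w_{kj}$, and consider any rule

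$$
\Delta w_{kj}=\eta\,c_{kj}(\mathbf W)\,z_k\,(x_j-\lambda_{kj}),\qquad c_{kj}(\mathbf W)>0. \tag{2.5}
$$

Under posterior sampling, the equilibria are again the stationary points of $L$. At any other $\mathbf W$, the mean update strictly increases $L$ for all sufficiently small $\eta$ (see section A.4).

**2.4 The Circuit Without Bias Terms.** Posterior sampling is also the hypothesis of the original proof (Habenschuss et al., 2013, section A.4). In the WTA circuit of that article, with ideal inhibition, neuron $k$ fires with probability

$$
q(k|\mathbf x,\mathbf W)=\frac{\exp(\mathbf w_k^T\mathbf x)}{\sum_l\exp(\mathbf w_l^T\mathbf x)}. \tag{2.6}
$$

This equals the posterior when the sums $A_k=\sum_j\lambda_{kj}$ are all equal. It becomes the posterior at all weights if neuron $k$ receives the bias $-A_k$.

Habenschuss et al. omit the bias on the grounds that the total input activity is constant. When the $A_k$ differ, equation 1.1 can fail even for such inputs (see section A.6). For the basic rule, the conclusions about equilibria and attractors nevertheless survive. This is an addition to their result and is not needed for theorem 1.

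**Theorem 2.** *Let the neurons fire according to equation 2.6, and compute the averages in equations 2.3 and 2.4 accordingly. Suppose that $f\equiv1$, that $\eta<1$, and that $\sum_jx_j=A_0$ almost surely for a constant $A_0>0$. Then parts b and c of theorem 1 hold unchanged, and the first sentence of part a holds with $L$ replaced by*

$$
\Phi(\mathbf W)=\Big\langle\log\sum_k\exp(\mathbf w_k^T\mathbf x)\Big\rangle-A_0-\sum_k|A_k-A_0|. \tag{2.7}
$$

## 3 Discussion

The original proof is already short, so the simplification lies mainly in the steps that are no longer needed. That proof differentiates the log likelihood of the mixture under the expectation (its equations A.15 to A.19 and A.21) and compares the result with the update (its equations A.20 and A.22). It then needs a first-order expansion, which yields equation 1.1 below an unspecified learning rate.

Section A.1 replaces these steps with one chain of inequalities and a sign check, and it obtains an explicit learning rate along the way. The gradient enters theorem 1 only in part b, which is a statement about the gradient. There it is read off from the same chain.

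Like equation 1.1 itself, our results concern the mean update. We do not claim almost sure convergence of the random weight sequence. Nor can convergence of the mean dynamics be asserted for all inputs: if some input neuron is always silent, equation 2.4 has no solution.

**3.1 Related Work.** The model, the rules, and equations 1.1 and 2.4 are due to Habenschuss et al. (2013), who built on Nessler, Pfeiffer, and Maass (2010). They also report an extension to exponential families in an online supplement. We did not have that supplement, and our comparison refers to the printed article. Nessler, Pfeiffer, Buesing, and Maass (2013) develop the theory for multinomial inputs, including stochastic convergence.

Our tools are classical. The Jensen bound, and the observation that a partial M-step suffices, come from Dempster et al. (1977; see also Neal & Hinton, 1998). For $f\equiv1$, the mean update is a damped form of the EM gradient algorithm of Lange (1995), who proved ascent and attraction near strict local maxima. Kunstner, Kumar, and Schmidt (2021) use convexity of the log partition function to analyze finite EM steps. The gradient view of EM appears in Xu and Jordan (1996) and, recently, in Oursland (2025). Section A.3 is the usual argument for ascent methods (compare Wu, 1983). What we add is the factorization in equation A.2, which settles the sign of a finite STDP step and gives the admissibility condition. We have not seen it elsewhere.

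That plasticity can normalize weights by itself was observed in related circuits by Keck, Savin, and Lücke (2012), Nessler et al. (2013), and Moraitis et al. (2021). Habenschuss, Bill, and Nessler (2012) instead remove normalization terms through intrinsic homeostasis. Theorem 2 combines self-normalization with an exact penalty in the sense of Zangwill (1967).

## 4 Conclusion

Under posterior sampling and at an admissible learning rate, the mean STDP update moves each weight toward its M-step value without passing it. One inequality turns this fact into an increase of the likelihood, and the same inequality identifies the equilibria.

## Appendix: Methods

**A.1 Ascent of the Likelihood (Theorem 1a).** Let $\mathbf W'$ be any second weight matrix. Mark quantities evaluated at $\mathbf W'$ with a prime, and put $\delta_{kj}=w'_{kj}-w_{kj}$. The spikes $z_k$ are always generated at $\mathbf W$. Then

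$$
\begin{aligned}
L(\mathbf W')-L(\mathbf W)
&=\Big\langle\log\sum_k p(k|\mathbf x,\mathbf W)\,e^{\ell'_k-\ell_k}\Big\rangle\\
&\ge\sum_k\big\langle z_k(\ell'_k-\ell_k)\big\rangle
\;\ge\;\sum_{k,j}\delta_{kj}\big\langle z_k(x_j-\lambda'_{kj})\big\rangle.
\end{aligned}\tag{A.1}
$$

The first inequality is concavity of the logarithm. The second is convexity of the exponential, in the form $\lambda'_{kj}-\lambda_{kj}\le\lambda'_{kj}\delta_{kj}$.

Now take $\mathbf W'=T(\mathbf W)$ and drop the indices of a synapse, so that $\delta=P-D$ and $\lambda'=\lambda e^{P-D}$. By equation 2.3, the term of this synapse in the last sum is

$$
\frac{\lambda}{\eta f(w)}(P-D)\big(P-De^{P-D}\big)
=\frac{\lambda e^{P}}{\eta f(w)}\,(P-D)\big(Pe^{-P}-De^{-D}\big). \tag{A.2}
$$

Since $te^{-t}$ is strictly increasing on $[0,1]$, this is positive if $P\ne D$ and zero otherwise. ∎

**A.2 Equilibria and Stationary Points (Theorem 1b).** Put $g_{kj}=\langle z_k(x_j-\lambda_{kj})\rangle$. By equation 2.3, $\mathbf W$ is an equilibrium exactly when $\mathbf g=0$. Dividing by $\langle z_k\rangle>0$ turns this condition into equation 2.4.

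Exchanging $\mathbf W$ and $\mathbf W'$ in equation A.1 gives the upper bound

$$
L(\mathbf W')-L(\mathbf W)\le\sum_{k,j}\delta_{kj}\big\langle p(k|\mathbf x,\mathbf W')(x_j-\lambda_{kj})\big\rangle.
$$

As $\mathbf W'\to\mathbf W$, the coefficient of $\delta_{kj}$ tends to $g_{kj}$ in both bounds, by dominated convergence. Hence $L$ is differentiable with gradient $\mathbf g$. ∎

**A.3 Attractors (Theorem 1c).** We use only part a and the continuity of $L$, $P_{kj}$, and $D_{kj}$, which follows from dominated convergence.

Let $\mathbf V$ be an accumulation point of a trajectory $(\mathbf W_t)$ along which $\eta$ is admissible. Then $\eta$ is admissible at $\mathbf V$. The monotone sequence $L(\mathbf W_t)$ has both $L(\mathbf V)$ and $L(T(\mathbf V))$ as subsequential limits, so these are equal. By part a, $\mathbf V$ is an equilibrium.

Next, let $\mathbf V$ be an equilibrium with all $\eta f(v_{kj})<1$. There $P_{kj}=D_{kj}<1$, so $\eta$ is admissible near $\mathbf V$. If $\mathbf V$ is an attractor, trajectories that start close enough stay in the admissible region and converge to $\mathbf V$ with nondecreasing $L$. Thus $\mathbf V$ is an isolated equilibrium and a local maximum.

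Conversely, suppose that $\mathbf V$ has these two properties. Every local maximum is an equilibrium, because part a applies to arbitrarily small learning rates. The maximum at $\mathbf V$ is therefore strict. Take any sufficiently small closed ball $B$ around $\mathbf V$. By compactness, the neighborhoods $U_c=\{\mathbf W\in B:L(\mathbf W)>c\}$ shrink to $\mathbf V$ as $c\uparrow L(\mathbf V)$. So $T(U_c)\subset B$ for some $c<L(\mathbf V)$, and part a then gives $T(U_c)\subset U_c$. A trajectory that starts in $U_c$ stays in $B$ and can accumulate only at $\mathbf V$, the sole equilibrium there. ∎

**A.4 Exponential Families.** In the setting of section 2.3, convexity gives $b_j(w'_{kj})-b_j(w_{kj})\le\lambda'_{kj}\delta_{kj}$. Hence equation A.1 still holds, and the gradient of $L$ is $\mathbf g$ as in section A.2. The mean update is $\delta_{kj}=\eta c_{kj}g_{kj}$, so the equilibria are the stationary points. If $g_{kj}=0$, the corresponding term of equation A.1 vanishes. Otherwise $\langle z_k(x_j-\lambda'_{kj})\rangle$ has the sign of $g_{kj}$ for small $\eta$, and the term is positive. ∎

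**A.5 Learning Without Bias Terms (Theorem 2).** Let $\delta_{kj}$ be the mean update, and put

$$
\epsilon_k=A_k-A_0,\qquad D_k=\eta\langle z_k\rangle\in(0,1),\qquad S=\sum_{k,j}\lambda_{kj}\delta_{kj}^2.
$$

Equation 2.3 and its sum over $j$ give

$$
\lambda_{kj}\delta_{kj}=\eta\langle z_k(x_j-\lambda_{kj})\rangle,\qquad
\sum_j\lambda_{kj}\delta_{kj}=-D_k\epsilon_k. \tag{A.3}
$$

*Equilibria.* Equation A.3 holds under either firing law, so an equilibrium of either has all $\epsilon_k=0$. At such weights the two laws coincide. They therefore have the same equilibria, and part b carries over.

*Ascent.* By concavity of the logarithm, as in equation A.1, the first term of $\Phi$ changes by at least

$$
\sum_{k,j}\delta_{kj}\langle z_kx_j\rangle
=\frac S\eta-\sum_k\langle z_k\rangle D_k\epsilon_k
\ge\frac S\eta-\sum_kD_k|\epsilon_k|.
$$

For the penalty, equation A.3 yields

$$
\epsilon'_k=(1-D_k)\epsilon_k+\sum_j\lambda_{kj}\big(e^{\delta_{kj}}-1-\delta_{kj}\big).
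$$

Admissibility gives $|\delta_{kj}|\le1$, and on this range $0\le e^\delta-1-\delta\le\delta^2$. Hence

$$
\sum_k|\epsilon'_k|-\sum_k|\epsilon_k|\le S-\sum_kD_k|\epsilon_k|.
$$

Subtracting, we obtain $\Phi(T(\mathbf W))-\Phi(\mathbf W)\ge(1/\eta-1)S$. This is positive unless $\mathbf W$ is an equilibrium.

*Attractors.* Section A.3 now applies to $\Phi$. It remains to show that an equilibrium $\mathbf V$ is a local maximum of $\Phi$ exactly when it is a local maximum of $L$. Define normalized weights by $\hat w_{kj}=w_{kj}-\log(A_k/A_0)$. Then

$$
\Phi(\mathbf W)\le L(\mathbf W)\le L(\hat{\mathbf W})=\Phi(\hat{\mathbf W}). \tag{A.4}
$$

The first inequality holds because $A_k\le A_0+\sum_l|\epsilon_l|$. The second holds because normalization raises $\ell_k$ by $A_k-A_0-A_0\log(A_k/A_0)\ge0$. The map $\mathbf W\mapsto\hat{\mathbf W}$ is continuous and fixes $\mathbf V$, so equation A.4 gives both implications. ∎

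**A.6 Two Counterexamples.** Let $M=N=2$, $\alpha=1$, and $f\equiv1$. Let the input be $(2,0)$ or $(0,2)$ with equal probability, so that its total activity is constant.

*An equilibrium need not be a local maximum.* For the rates $\boldsymbol\lambda_1=(1+s,1-s)$ and $\boldsymbol\lambda_2=(1-s,1+s)$ with $|s|<1$, we have $L=\log(2+2s^2)-2$. The point $s=0$ satisfies equation 2.4, but every $s\ne0$ gives a larger likelihood.

*Without posterior sampling, the likelihood can decrease.* Take $\boldsymbol\lambda_1=(\tfrac12,\tfrac32)$ and $\boldsymbol\lambda_2=(R,1/R)$, and let $R\to\infty$. Under equation 2.6, neuron 2 answers $(2,0)$ and neuron 1 answers $(0,2)$, each with probability $1-O(R^{-2})$. The posterior probability of cause 2, in contrast, is $O(R^2e^{-R})$ for both inputs. Hence

$$
\frac{\overline{\Delta\mathbf W}}{\eta}\to\begin{pmatrix}-1/2&1/6\\-1/2&-1/2\end{pmatrix},\qquad
\nabla L\to\begin{pmatrix}1/2&-1/2\\0&0\end{pmatrix}.
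$$

The inner product tends to $-1/3$. For a fixed large $R$, the mean update therefore lowers $L$ at every sufficiently small learning rate.
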